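\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\PP}{{\mathsf P}}
\newcommand{\EE}{{\mathsf E}}
\newcommand{\Var}{{\mathsf{Var}}}
\newcommand{\Cov}{{\mathsf{Cov}}}

\begin{document}
\title{Unimodal and Multimodal Likelihoods for the Generalized Inverse Gaussian-Poisson Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anscombe conjectured, and Levin and Reeds proved, that the negative binomial likelihood has a unique maximum, which is finite exactly when the sample is overdispersed. We study the same question for Sichel's generalized inverse Gaussian-Poisson (GIGP) distribution. For each fixed shape parameter $\nu\in[-1,\frac14]$, we prove that the likelihood of every non-zero sample is unimodal, and we give explicit criteria for the maximum to lie on the boundary. This includes the Poisson-inverse Gaussian law, $\nu=-\frac12$. For zero-truncated samples, which are the usual data in informetrics, we prove the corresponding result at $\nu=-\frac12$ and show that it is false for every larger $\nu$. Unimodality also fails for some complete samples whenever $\nu\ge\frac12$, and for some samples of both kinds when $\nu$ is estimated. The proofs use a Riccati equation for the score and a monotone index of dispersion. Within the range $\nu\ge-1$, the question remains unsettled for complete samples with $\frac14<\nu<\frac12$ and for zero-truncated samples with $-1\le\nu<-\frac12$.
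\end{abstract}

\medskip\noindent
\emph{MSC\,2020:} Primary 62F10; Secondary 33C10, 62E15, 62P25

\section{Introduction}

Many data sets record how many \emph{items} were produced by each of a number of \emph{sources}: papers by authors, occurrences by words, claims by policy holders. Such counts tend to vary more than a Poisson law permits. The standard remedy is to give each source its own random Poisson rate. Sources with no output are often invisible, in which case the resulting law has to be truncated at zero.

Gamma distributed rates lead to the \emph{negative binomial} distribution. Its log-likelihood is not concave, so it is not evident that the maximum likelihood fit is well defined. Anscombe \cite{Anscombe} conjectured in 1950 that the likelihood equation has exactly one finite root if the sample variance exceeds the sample mean, and none otherwise. This was proved in 1977 by Levin and Reeds \cite{LR}, using the variation diminishing property of the Laplace transform (see also \cite{Simonsen}, and \cite{Yang} for a recent account).

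For long-tailed data, Sichel \cite{Sichel1971,Sichel1975,Sichel1985} replaced the gamma law by the generalized inverse Gaussian law. The resulting \emph{generalized inverse Gaussian-Poisson (GIGP)} distribution has a shape parameter $\nu$, which is commonly fixed in advance, and two further parameters $\alpha$ and $\theta$. The most popular choice, $\nu=-\frac12$, gives the \emph{Poisson-inverse Gaussian} distribution \cite{Holla,Willmot}. Likelihood equations and numerical methods for these models were developed in \cite{Sichel1982,SZJ,Willmot,Rigby}. If the rates were observed, the model would be an exponential family with a concave log-likelihood \cite{Jorgensen}. For the observed counts, we have found no proof that a root of the likelihood equations is unique, or is the global maximum, even for $\nu=-\frac12$.

More recently, Bogachev, Nuermaimaiti and Voss \cite{BNV} showed that, for $\nu\ge-1$ and in a suitable limit, Young diagrams of GIGP samples approach the limit shape $\int_x^\infty s^{\nu-1}\rme^{-s}\,\rmd s$. They used this curve to examine the fit of the model to data, with scaling coefficients computed from the fitted parameters. In their two data examples, following Sichel, $\nu$ is set to $-\frac12$ or $0$, and $\alpha$ is placed on the boundary $\alpha=0$. This raises two questions. Does the likelihood single out one fitted curve? And when do the data call for $\alpha=0$?

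In this paper, we show that the answer depends on $\nu$. For complete samples and fixed $\nu\in[-1,\frac14]$, the analogue of Anscombe's conjecture is true. For zero-truncated samples it is true at $\nu=-\frac12$. In that case, the maximum is at $\alpha=0$ exactly when the proportion of sources with a single item is at least $m/(2m-1)$, where $m$ is the sample mean. Sichel's value $-\frac12$ is critical here: for every $\nu>-\frac12$, some zero-truncated sample has a likelihood with two local maxima. The same happens for complete samples when $\nu\ge\frac12$, and for the full three-parameter family. We do not obtain a complete classification; the remaining values of $\nu$ are listed in Remark \ref{rm:gaps}.

Our method differs from that of \cite{LR}. The score is the difference of a sample term and a model term, and both solve a Riccati equation. The two equations differ in one coefficient only. For the sample, this coefficient is an index of dispersion, which increases with $\alpha$ whatever the data if $\nu\ge-\frac12$. If the model coefficient decreases, the score changes sign at most once. Where this comparison is not enough, we also use the fact that counts are integers. The study of Bessel ratios through their Riccati equation is a known technique (see \cite{Segura,Baricz}), and no novelty is claimed for the auxiliary inequalities in Lemma \ref{lm:Bessel}.

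The paper proceeds as follows. Section \ref{sec:2} defines the model and states the results. Section \ref{sec:3} collects facts about Bessel ratios, and Section \ref{sec:4} introduces the index of dispersion. Complete and zero-truncated samples are treated in Sections \ref{sec:5} and \ref{sec:6}, and multimodal likelihoods are constructed in Section \ref{sec:7}. Section \ref{sec:8} applies the criteria to Lotka's data, and Section \ref{sec:9} gives a summary. Standard asymptotic formulas are listed in Appendix \ref{sec:A}.

\section{Setting the scene}\label{sec:2}

\subsection{Samples and the GIGP model}

Suppose that $M$ sources are observed, of which $M_j$ have produced $j$ items, and set $p_j=M_j/M$. Let $X$ be a random variable with the \emph{empirical} law $(p_j)$. The symbols $\PP$, $\EE$, $\Var$ and $\Cov$ refer to this law, so that
\[
m=\EE(X),\qquad \sigma^2=\Var(X)
\]
are the sample mean and the sample variance (with divisor $M$).

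The GIGP distribution with parameters $\nu\in\RR$, $\alpha>0$ and $0<\theta<1$ is given by
\[
f_j=\frac{(1-\theta)^{\nu/2}}{K_\nu\bigl(\alpha\sqrt{1-\theta}\,\bigr)}\cdot\frac{(\alpha\theta/2)^j}{j!}\,K_{\nu+j}(\alpha)\qquad(j\in\NN_0),
\]
where $K_\nu$ is the modified Bessel function of the second kind. It is convenient to put
\[
z=\tfrac14\alpha^2,\qquad w=(1-\theta)z,\qquad
H_s(z)=\int_0^\infty y^{s-1}\rme^{-y-z/y}\,\rmd y=2z^{s/2}K_s(2\sqrt z\,).
\]
Then
\begin{equation}\label{eq:f}
f_j=\frac{(1-\theta)^\nu\,\theta^j\,H_{\nu+j}(z)}{j!\,H_\nu(w)},\qquad f_0=\frac{H_{-\nu}(z)}{H_{-\nu}(w)}.
\end{equation}
The log-likelihood per source is $\ell=\sum_{j\ge0}p_j\log f_j$ for a \emph{complete} sample, and $\ell=\sum_{j\ge1}p_j\log\bigl(f_j/(1-f_0)\bigr)$ for a \emph{zero-truncated} sample. The following is assumed throughout.

\begin{assumption}\label{as:1}
The shape parameter satisfies $\nu\ge-1$. The sample mean satisfies $m>0$ for a complete sample and $m>1$ for a zero-truncated sample.
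\end{assumption}

\subsection{Profile likelihood and boundary cases}

For fixed $\nu$ and $\alpha$, both models are exponential families with natural parameter $\log\theta$. The model mean increases strictly with $\theta$, and tends to infinity as $\theta\to1$ because $\nu\ge-1$ \cite[Sec.\,3.3]{BNV}. Hence $\ell$ has a unique maximizer $\theta(\alpha)$, at which the model mean equals $m$. The \emph{profile log-likelihood} is $\ell^*(\alpha)=\ell(\alpha,\theta(\alpha))$.

We extend $\ell^*$ to $\alpha=0$ and $\alpha=\infty$ by taking limits. As $\alpha\to\infty$, the fitted law tends to the Poisson law, or the zero-truncated Poisson law, with mean $m$. As $\alpha\to0$, it tends to a negative binomial law for complete samples with $\nu>0$. For zero-truncated samples with $\nu>-1$, it tends to a truncated negative binomial, logarithmic or extended negative binomial law \cite[Sec.\,3.2]{BNV}.

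We call the likelihood \emph{unimodal} if there is $\hat\alpha\in[0,\infty]$ such that the derivative of $\ell^*$ is positive on $(0,\hat\alpha)$ and negative on $(\hat\alpha,\infty)$. If $0<\hat\alpha<\infty$, the point $(\hat\alpha,\theta(\hat\alpha))$ is then the only stationary point of $\ell$ and its unique global maximizer. Otherwise $\ell$ has no stationary point, and the best fit is the boundary law.

\subsection{Main results}

\begin{theorem}\label{th:1}
Fix $\nu\in[-1,\frac14]$. The likelihood of every complete sample with $m>0$ is unimodal. Moreover,
\begin{itemize}
\item[\rm(a)] $\hat\alpha=\infty$ if and only if $\sigma^2\le m$;
\item[\rm(b)] $\hat\alpha=0$ if and only if $\nu>0$ and $p_0\ge\bigl(\nu/(\nu+m)\bigr)^\nu$.
\end{itemize}
\end{theorem}

Thus, for $-1\le\nu\le0$ the likelihood equations have exactly one root if $\sigma^2>m$, and none otherwise.

\begin{theorem}\label{th:2}
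Let $\nu=-\frac12$. The likelihood of every zero-truncated sample with $m>1$ is unimodal. Moreover, if $\lambda>0$ is defined by $\lambda/(1-\rme^{-\lambda})=m$, then
\begin{itemize}
\item[\rm(a)] $\hat\alpha=\infty$ if and only if $\sigma^2\le m(1+\lambda-m)$;
\item[\rm(b)] $\hat\alpha=0$ if and only if $p_1\ge m/(2m-1)$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{th:3}
There is a sample for which $\ell^*$ has at least two local maxima on $[0,\infty]$ in each of the following cases:
\begin{itemize}
\item[\rm(a)] complete samples and any fixed $\nu\ge\frac12$, or any fixed $\nu<\frac12$ sufficiently close to $\frac12$;
\item[\rm(b)] zero-truncated samples and any fixed $\nu>-\frac12$.
\end{itemize}
Furthermore, there are samples of both kinds for which $\ell$ has at least two local maxima as a function of $(\nu,\alpha,\theta)$, the boundary value $\alpha=0$ being allowed.
\end{theorem}

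\begin{remark}\label{rm:gaps}
By Theorems \ref{th:2} and \ref{th:3}, $-\frac12$ is the largest value of $\nu$ for which all zero-truncated likelihoods are unimodal. We do not know what happens for such samples when $-1\le\nu<-\frac12$. For complete samples, the supremum of the values of $\nu$ with this property lies in $[\frac14,\frac12)$, and we have not located it. Values $\nu<-1$ are not considered.
\end{remark}

\section{Ratios of Bessel functions}\label{sec:3}

\subsection{A crossing lemma}

Write $D=z\,\rmd/\rmd z$. A function $F$ on $(0,\infty)$ has the \emph{single crossing property} if $F(z_0)\le0$ implies $F(z)<0$ for all $z>z_0$.

\begin{lemma}\label{lm:cross}
Let smooth functions on $(0,\infty)$ satisfy $DF=aF+bS$, where $b>0$. Suppose that $F=O(z)$ and $a\ge\sqrt z$ for large $z$.
\begin{itemize}
\item[\rm(a)] If $S\ge0$ on $[z_0,\infty)$ then $F(z_0)\le0$, with strict inequality unless $S\equiv0$ there. The same holds with both signs reversed.
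\item[\rm(b)] If $DS>0$ at every point where $S=0$ and $F\ge0$, then $F$ has the single crossing property.
\end{itemize}
\end{lemma}

\begin{proof}
The function $\tilde F(z)=F(z)\exp\bigl(-\int_1^z a(y)\,\rmd y/y\bigr)$ tends to zero at infinity, and $D\tilde F$ has the sign of $S$. This gives (a).

Suppose that $F(z_0)\le0\le F(z')$ with $z'>z_0$. Then $\tilde F$ attains a non-negative maximum over $[z_0,\infty)$ at some $z_1>z_0$. There $S=0$ and $F\ge0$, so $S>0$ just to the right of $z_1$. This contradicts maximality and proves (b).
\end{proof}

In every application below, the growth conditions follow from \eqref{eq:large}.

\subsection{Riccati equations and monotonicity}

For $s\in\RR$, put $u_s=-D\log H_s=zH_{s-1}/H_s$ and $r_s=H_{s+1}/H_s$. Both are positive. The recurrence $H_{s+1}=sH_s+zH_{s-1}$ and the symmetry $K_{-s}=K_s$ give
\begin{equation}\label{eq:ur}
r_s=u_s+s=u_{-s},\qquad r_su_{s+1}=z,\qquad d_s:=Du_s=Dr_s=u_sr_s-z.
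\end{equation}
In particular, $u_{1/2}=\sqrt z$. With $h_s:=u_s+r_s$, it follows that
\begin{equation}\label{eq:hd}
Dh_s=2d_s=\tfrac12(h_s^2-s^2)-2z,\qquad Dd_s=h_sd_s-z.
\end{equation}
By Lemma \ref{lm:cross}(a), $d_s>0$. We also need
\begin{gather*}
c_s:=D\log d_s=h_s-\frac{z}{d_s},\qquad
\delta_s:=u_s-u_{s+1}=\frac{d_s}{r_s}=\frac{1+h_s-h_{s+1}}{2},\\
g_s:=D\log\delta_s=c_s-\delta_s.
\end{gather*}
The functions $h_s,d_s,c_s$ are even in $s$, and $\delta_{-1-s}=1-\delta_s$. Hence $0<\delta_s<1$. Substituting $h_s=2\delta_s+2u_{s+1}+s$ and $z/d_s=u_{s+1}/\delta_s$, we obtain
\begin{equation}\label{eq:g}
g_s=\delta_s+s-(1-2\delta_s)\,\frac{u_{s+1}}{\delta_s}.
\end{equation}

\begin{lemma}\label{lm:Bessel}
The following hold for all $z>0$.
\begin{itemize}
\item[\rm(a)] As $|s|$ grows, $h_s$ and $c_s$ increase strictly and $d_s$ decreases strictly. Also $c_{1/2}=\frac12$, $c_s<1$ and $4d_s<h_s$.
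\item[\rm(b)] $\delta_{s+1}<\delta_s$. If $s\ge-\frac12$ then $\delta_s\le\frac12$ and $0\le g_s\le g_{s+1}$.
\item[\rm(c)] If $|s|\le\frac12$ then $Dc_s\ge0$.
\item[\rm(d)] If $s<-\frac12$ then $z(d_{s+1}-d_s)$ is positive and increasing in $z$.
\end{itemize}
\end{lemma}

\begin{proof}
Each step is an application of Lemma \ref{lm:cross}(a).

(a) From \eqref{eq:hd},
\begin{equation}\label{eq:Dc}
D(1-c_s)=\frac z{d_s}\,(1-c_s)-2d_s,
\end{equation}
so $c_s<1$. Hence $d_sh_s=z+c_sd_s<u_sr_s\le\frac14h_s^2$. The value of $c_{1/2}$ follows from $u_{1/2}=\sqrt z$. For $|s|>|t|$, use in turn
\begin{align*}
D(h_s-h_t)&=\tfrac12(h_s+h_t)(h_s-h_t)-\tfrac12(s^2-t^2),\\
D(d_t-d_s)&=h_t(d_t-d_s)-(h_s-h_t)\,d_s,\\
D(c_s-c_t)&=\frac z{d_s}\,(c_s-c_t)-2(d_t-d_s)-\Bigl(\frac z{d_s}-\frac z{d_t}\Bigr)(1-c_t).
\end{align*}

(b) By \eqref{eq:ur}, the function $e=\delta_s-\delta_{s+1}$ satisfies $De=(h_{s+2}-e)\,e-2\delta_s(1-\delta_s)$, so $e>0$. If $s\ge-\frac12$ then $|s+1|\ge|s|$. The other claims now follow from (a) and $D\delta_s=d_s-d_{s+1}$. Note that, as a consequence, $c_s=\delta_{|s|}+g_{|s|}>0$ for all $s$.

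(c) Differentiating \eqref{eq:Dc} gives $D(Dc_s)=(z/d_s+1-c_s)\,Dc_s-2d_s(1-2c_s)$, and $c_s\le\frac12$ by (a).

(d) Let $E=d_{s+1}-d_s$, which is positive by (a). Put $h=\frac12(h_s+h_{s+1})$, $d=\frac12(d_s+d_{s+1})$ and $c=D\log d>0$. By \eqref{eq:hd}, $DE=hE-d\,(h_s-h_{s+1})$, and hence $D^2E=(h+c)\,DE+(4d-ch)E$. Therefore
\[
D(DE+E)=(h+c+1)(DE+E)-\bigl((h+1)(c+1)-4d\bigr)E.
\]
Since $4d<h$, we conclude that $DE+E>0$.
\end{proof}

\section{The score and an index of dispersion}\label{sec:4}

\subsection{Differential equations for the score}

To treat both kinds of samples together, set $(s,I)=(\nu,X)$ for a complete sample and $(s,I)=(\nu+1,X-1)$ for a zero-truncated one. Let $n=\EE(I)>0$. From now on $\theta=\theta(\alpha)$.

By \eqref{eq:f}, the score is
\begin{equation}\label{eq:score}
\Psi:=D\ell^*=u^*-\EE(u_{s+I}),
\end{equation}
where
\begin{equation}\label{eq:u*}
u^*=u_\nu(w)\qquad\text{or}\qquad u^*=\frac{u_\nu(w)-f_0\,u_\nu(z)}{1-f_0}
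\end{equation}
for complete or zero-truncated samples, respectively. In both cases $u^*$ is the mean of $u_{\nu+j}(z)$ under the fitted law, and it depends on the sample only through $m$. Unimodality is equivalent to the single crossing property of $\Psi$.

Define
\[
B_i=u_s-u_{s+i}=\sum_{l=0}^{i-1}\delta_{s+l},\qquad A_i=r_{s+i}-r_s=i-B_i,
\]
and put $B=\EE(B_I)$ and $B^*=u_s-u^*$, so that $\Psi=B-B^*$. Note that $B=\sum_l\delta_{s+l}\,\PP(I>l)$ is a weighted sum of the column heights of the Young diagram of the sample.

By \eqref{eq:ur}, $DB_i=h_sB_i-iu_s+A_iB_i$. Averaging, we get
\begin{equation}\label{eq:Ric}
DB=h_sB-nu_s+B(n-B)+C,\qquad C:=\Cov(A_I,B_I).
\end{equation}
Define $C^*$ by requiring that \eqref{eq:Ric} hold with $(B^*,C^*)$ in place of $(B,C)$, and set
\[
\rho=\frac{C}{B(n-B)},\qquad \rho^*=\frac{C^*}{B^*(n-B^*)}.
\]
Subtracting the two equations, we obtain two forms of a linear equation for the score,
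\begin{align}
D\Psi&=(h_s+n-B-B^*)\,\Psi+(C-C^*),\label{eq:PsiC}\\
D\Psi&=\bigl(h_s+(1+\rho^*)(n-B-B^*)\bigr)\Psi+B(n-B)\,(\rho-\rho^*).\label{eq:Psirho}
\end{align}
We only use \eqref{eq:Psirho} when $B,B^*\le n/2$ and $\rho^*>0$, so its coefficient is at least $h_s$.

\subsection{Monotonicity of the sample coefficients}

Since $C=-\Cov(u_{s+I},r_{s+I})$, we have
\begin{gather}
C=\tfrac14\bigl(\sigma^2-\Var(h_{s+I})\bigr),\label{eq:C}\\
DC=\sum_{j<k}p_jp_k\,(d_{\nu+j}-d_{\nu+k})(h_{\nu+k}-h_{\nu+j}).\label{eq:DC}
\end{gather}
By Lemma \ref{lm:Bessel}(a), every term in \eqref{eq:DC} is non-negative. The next result, which is the key to the method, shows that $C$ remains monotone after normalization.

\begin{proposition}\label{pr:rho}
If $s\ge-\frac12$ then $D\rho\ge0$, for any finitely supported law of $I$ with $n>0$.
\end{proposition}

\begin{proof}
For $i\ge1$, put $G_i=D\log B_i$ and $\phi_i=1-B_i/A_i$. The number $G_i$ is the average of $g_s,\dots,g_{s+i-1}$ with weights $\delta_s,\dots,\delta_{s+i-1}$. The ratio $B_i/i$ is the plain average of these weights. By Lemma \ref{lm:Bessel}(b), the sequences $G_i$ and $\phi_i$ are therefore non-negative and non-decreasing. So are $A_i$ and $B_i$.

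Let $\EE_A$, $\EE_B$ and $\EE_{AB}$ denote expectations under the law of $I$ reweighted by $A_i$, $B_i$ and $A_iB_i$, respectively. Note that $D(A_iB_i)=A_iB_i\phi_iG_i$. Two non-decreasing functions of a random variable have non-negative covariance. Using this fact three times, we get
\begin{align*}
D\log\EE(A_IB_I)=\EE_{AB}(\phi_IG_I)&\ge\EE_{AB}(\phi_I)\,\EE_{AB}(G_I)\ge\EE_A(\phi_I)\,\EE_B(G_I)\\
&=\Bigl(1-\frac B{n-B}\Bigr)D\log B=D\log\bigl(B(n-B)\bigr).
\end{align*}
It remains to observe that $1+\rho=\EE(A_IB_I)/\bigl(B(n-B)\bigr)$.
\end{proof}

By \eqref{eq:large}, $B_i\to i/2$ as $z\to\infty$. If $0<s<1$, then by \eqref{eq:small} we have $B_i\sim u_s\to0$ as $z\to0$, for each $i\ge1$. Hence
\begin{equation}\label{eq:rholim}
\rho(\infty)=\frac{\sigma^2}{n^2},\qquad\quad \rho(0+)=\frac{\PP(I=0)}{\PP(I>0)}\quad(0<s<1).
\end{equation}
For such $s$, the index $\rho$ thus increases from the odds of the lowest count to the squared coefficient of variation of $I$.

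\section{Complete samples}\label{sec:5}

\subsection{The model coefficient}

In this section $s=\nu$ and $n=m$, and we abbreviate
\[
r=r_\nu(w),\qquad \delta=\delta_\nu(w),\qquad g=g_\nu(w),\qquad t=\sqrt{1-\theta}.
\]
A prime denotes differentiation with respect to $\log w$ along the profile. The mean of \eqref{eq:f} is $r\theta/(1-\theta)$, so the profile is given by
\begin{equation}\label{eq:profile}
\theta=\frac m{r+m},\qquad z=w+m\,u_{\nu+1}(w).
\end{equation}
Since $r'=r\delta$, we have $\theta'=-\theta t^2\delta$ and $(\log z)'=1-\theta\delta>0$.

The definition of $C^*$ reads $Du^*=u^*(u^*+\nu+m)-z-C^*$. Here $Du^*=r\delta/(1-\theta\delta)$ and $u^*(u^*+\nu+m)-z=(r+m)\delta$. Therefore
\begin{equation}\label{eq:C*}
C^*=\frac{m\,\delta(1-\delta)}{1-\theta\delta},\qquad B^*=\int_w^z d_\nu(y)\,\frac{\rmd y}{y}.
\end{equation}

\begin{remark}
This already settles the Poisson-inverse Gaussian case. If $\nu=-\frac12$ then $\delta\equiv\frac12$, so $C^*=m/(4-2\theta)$ and $DC^*<0\le DC$. Unimodality follows from \eqref{eq:PsiC} and Lemma \ref{lm:cross}(b).
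\end{remark}

\subsection{The case \texorpdfstring{$-\frac12\le\nu\le\frac14$}{-1/2 <= nu <= 1/4}}

\begin{lemma}\label{lm:upper}
If $-\frac12\le\nu\le\frac14$, then $B^*<m/2$ and $D\rho^*<0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lm:Bessel}, $c_\nu$ is non-decreasing in $z$ and at most $\frac12$. Together with \eqref{eq:g} and Lemma \ref{lm:Bessel}(b), this gives
\begin{equation}\label{eq:polygon}
\delta>0,\qquad 0\le g\le\min\bigl\{\tfrac12-\delta,\ \delta+\tfrac14\bigr\}.
\end{equation}
For $w\le y\le z$ we have $d_\nu(z)\sqrt{y/z}\le d_\nu(y)\le r\delta\sqrt{y/w}$. Integrating, and using $m=r(1-t^2)/t^2$, we find
\[
B^*\ge2(1-t)\,d_\nu(z),\qquad \frac{B^*}m\le\beta:=\frac{2\delta t}{1+t}<\delta\le\frac12.
\]
Also $d_\nu(z)-d_\nu(w)=\int_w^zc_\nu d_\nu\,\rmd y/y\ge(g+\delta)B^*$. Hence
\[
(\log B^*)'=\frac{(1-\theta\delta)\,d_\nu(z)-d_\nu(w)}{B^*}\ge g+\frac{\delta(1-t)}2.
\]

The function $\phi(x)=(1-2x)/(1-x)$ is decreasing, and positive for $x<\frac12$. By \eqref{eq:C*},
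\[
-(\log\rho^*)'=\phi(B^*/m)\,(\log B^*)'-\phi(\delta)\,g+\frac{\theta\delta\,(t^2\delta-g)}{1-\theta\delta}\ge\delta(1-t)\,J,
\]
where
\[
J=\frac{g}{(1-\delta)(1+t-2\delta t)}+\frac{\phi(\beta)}2+\frac{(1+t)(t^2\delta-g)}{1-\theta\delta}.
\]
If $g\le t^2\delta$ then clearly $J>0$. Otherwise, using $\phi(\beta)\ge1-\beta/(1-\delta)$,
\[
(1-\delta)J\ge\frac{1-\delta}2+\frac{g-\delta t}{1+t}+(1+t)(t^2\delta-g).
\]
The right-hand side is affine in $(\delta,g)$, so it suffices to check the four vertices of the polygon \eqref{eq:polygon}. Its values at $(0,0)$, $(\frac12,0)$ and $(0,\frac14)$ are
\[
\frac12,\qquad \frac{1-t}{4(1+t)}+\frac{t^2(1+t)}2,\qquad \frac12-\frac14\Bigl(1+t-\frac1{1+t}\Bigr),
\]
which are positive for $0<t<1$. At $(\frac18,\frac38)$, eight times its value is
\[
t^3+t^2-3t-\frac12+\frac4{1+t}\ge t^3-2t+\frac32>0,
\]
where we used $t^2\ge2t-1$ and $4/(1+t)\ge3-t$.
\end{proof}

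\subsection{The case \texorpdfstring{$-1\le\nu<-\frac12$}{-1 <= nu < -1/2}}

\begin{lemma}\label{lm:lower}
If $-1\le\nu<-\frac12$, then $DC>DC^*$ at every point where $\Psi\ge0$.
\end{lemma}

\begin{proof}
Since $DC\ge0$, we may assume that $DC^*\ge0$. Put $a=2\delta-1>0$, $E=d_{\nu+1}-d_\nu$ and $\varepsilon=E(w)=-\delta'>0$.

The order $-1-\nu$ lies in $(-\frac12,0]$, and $\delta_{-1-\nu}(w)=1-\delta$. Hence, by \eqref{eq:g},
\[
0<\gamma:=\frac{\varepsilon}{1-\delta}=g_{-1-\nu}(w)\le1-\delta-\frac{ar}{1-\delta}.
\]
Moreover, $\gamma=c_{-1-\nu}(w)-(1-\delta)\le\delta-\frac12$. Thus $ar\le(1-\delta)^2$ and $\gamma\le\frac14$. In particular,
\begin{equation}\label{eq:kappa}
\kappa:=\delta^3/\gamma\ge4\delta^3\ge\delta\bigl(3a+\tfrac34\bigr),
\end{equation}
because $4\delta^2-3a-\frac34=(2\delta-\frac32)^2$.

Differentiating \eqref{eq:C*}, and then using $m=r\theta/(1-\theta)$, we get
\begin{align}
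DC^*&=\frac{m\varepsilon(1-\theta)}{(1-\theta\delta)^3}\Bigl(a-\frac{\theta(1-\delta)^2}{1-\theta}-\theta\kappa\Bigr)\notag\\
&\le\frac{m\varepsilon(1-\theta)}{(1-\theta\delta)^3}\bigl(a(1-m)-\theta\kappa\bigr).\label{eq:DC*}
\end{align}
As $DC^*\ge0$, it follows that $m<1$ and $\theta<a/\kappa$. Then $a>\frac34\delta\theta$ by \eqref{eq:kappa}. Also $\theta<\gamma/\delta<\frac12$, since $a\le\delta^2$.

We now estimate $DC$ from below. Because $|\nu+1|<|\nu|\le|\nu+j|$ for all $j\ne1$, Lemma \ref{lm:Bessel}(a) gives
\[
2B-m=\EE(h_\nu-h_{\nu+X})\le p_1(h_\nu-h_{\nu+1}).
\]
Keep only those terms of \eqref{eq:DC} that involve the index $1$. Using $p_1\le m$ and Lemma \ref{lm:Bessel}(d), we obtain
\[
DC\ge p_1(1-p_1)\,E(z)\,(h_\nu-h_{\nu+1})\ge(1-m)(1-\theta)\,\varepsilon\,(2B-m).
\]
Here $c_\nu\ge\frac12$, so $d_\nu(y)\ge r\delta\sqrt{y/w}$ for $y\ge w$. Hence $B\ge B^*\ge2m\delta t/(1+t)$, and
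\[
\frac{2B-m}m\ge a-\frac{2\delta\theta}{(1+t)^2}>a-\tfrac34\delta\theta,
\]
since $t^2>\frac12$. Consequently, by \eqref{eq:kappa},
\[
\frac{(1-\theta\delta)^3\,DC}{m\varepsilon(1-\theta)}>(1-m)\bigl(a-\tfrac34\delta\theta\bigr)(1-3\theta\delta)\ge a(1-m)-\theta\kappa.
\]
Comparison with \eqref{eq:DC*} completes the proof.
\end{proof}

\subsection{Location of the maximum}

\begin{proof}[Proof of Theorem \ref{th:1}]
The score has the single crossing property by Lemma \ref{lm:cross}(b). For $\nu\ge-\frac12$ we apply it to \eqref{eq:Psirho}, using Proposition \ref{pr:rho} and Lemma \ref{lm:upper}. For $\nu<-\frac12$ we apply it to \eqref{eq:PsiC}, using Lemma \ref{lm:lower}.

(a) Let $z\to\infty$. By \eqref{eq:C}, \eqref{eq:C*} and \eqref{eq:large},
\[
C\le\frac{\sigma^2}4,\qquad C\to\frac{\sigma^2}4,\qquad C^*=\frac m4+\frac{m^2}{8\sqrt z}+O(z^{-1}).
\]
Thus $C-C^*$ is eventually negative if $\sigma^2\le m$, and eventually positive otherwise. By Lemma \ref{lm:cross}(a), $\Psi$ eventually has the opposite sign.

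(b) Let $z\to0$. If $\nu<0$ then $f_0\to1$ by \eqref{eq:f}, since $H_{-\nu}(0)$ is finite. The same is true for $\nu=0$, because $H_0(z)\sim\log(1/z)$ and $z/w=1+m/r=O(\log(1/w))$. So for $\nu\le0$ we have $\ell^*\to-\infty$, and hence $\hat\alpha>0$.

If $\nu>0$ then $1-\theta\to\nu/(\nu+m)$. By \eqref{eq:small},
\[
\frac{u_\nu(w)}{u_\nu(z)}\to\pi_0:=\Bigl(\frac\nu{\nu+m}\Bigr)^{\nu},\qquad \frac{\Psi}{u_\nu(z)}\to\pi_0-p_0,\qquad \rho^*\to\frac{\pi_0}{1-\pi_0}.
\]
If $p_0<\pi_0$ then $\Psi>0$ near zero. If $p_0\ge\pi_0$, then $\rho>\rho^*$ everywhere by \eqref{eq:rholim} and monotonicity, so $\Psi<0$ everywhere by Lemma \ref{lm:cross}(a).
\end{proof}

\section{Zero-truncated samples}\label{sec:6}

\subsection{Parameterization of the profile}

In this section $\nu=-\frac12$, $s=\frac12$ and $n=m-1$. Put $\tau=\sqrt z-\sqrt w$, and let $L=L(\tau)=\coth\tau-1/\tau$ be the Langevin function, with derivative $L'=1-L^2-2L/\tau$. Define
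\[
b=\tau(1+L),\qquad k=n-b,\qquad R=2n-b=b+2k.
\]
Since $H_{1/2}(z)=\sqrt\pi\,\rme^{-2\sqrt z}$, we have $f_0=\rme^{-2\tau}$ and $1+b=2\tau/(1-f_0)$. The mean equation becomes $m=(1+b)\bigl(1+\tau/(2\sqrt w\,)\bigr)$. Together with \eqref{eq:u*}, this gives
\begin{equation}\label{eq:alpha}
\alpha=\frac{\tau(R+1)}k,\qquad B^*=\frac b2.
\end{equation}
As $b$ increases from $0$ to $n$, the parameter $\alpha$ increases from $0$ to $\infty$, and $2\tau$ increases from $0$ to the number $\lambda$ of Theorem \ref{th:2}. Let
\[
V=\tau\,\frac{\rmd b}{\rmd\tau}=\tau(1+L+\tau L')=\tau(1-L)(1+b),\qquad W=\alpha\,\frac{\rmd b}{\rmd\alpha}.
\]
By \eqref{eq:alpha},
\begin{equation}\label{eq:W}
\frac1W=\frac1V+\mu,\qquad \mu:=\frac1k-\frac1{R+1}=\frac m{k(R+1)}.
\end{equation}

\begin{lemma}\label{lm:L}
For $\tau>0$ we have $L\le\tau/3$, \,$\tau L'\le L$ and $3L'\ge(1-L)^2(1+2L)$.
\end{lemma}

\begin{proof}
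The first two claims hold because $L/\tau=\sum_{l\ge1}2/(\tau^2+\pi^2l^2)$ decreases from $\frac13$. The third is equivalent to $G:=\tau(1-L^3)-3L\ge0$. We have $G\sim\tau^3/15$ as $\tau\to0$. At any positive zero of $G$, the third claim would hold with equality, and so
\[
G'=1-L^3-3L'(1+\tau L^2)=\frac{3L^2(1-L^2)(1-L)^2}{1-L^3}>0.
\]
This is impossible at the first such zero.
\end{proof}

\subsection{The case \texorpdfstring{$m\ge\frac32$}{m >= 3/2}}

Put $q=(1-L)/(1+L)$, so that $2\tau=b(1+q)$. Substituting $u_s=\alpha/2$, $h_s=\alpha+\frac12$ and $DB^*=W/4$ into \eqref{eq:Ric}, we obtain
\begin{equation}\label{eq:rhoT}
\rho^*=\frac{W-b+2\alpha k}{bR}-1=q+\frac{q+E}R,\qquad E:=\frac Wb.
\end{equation}

\begin{lemma}\label{lm:large}
If $n\ge\frac12$ then $D\rho^*<0$.
\end{lemma}

\begin{proof}
Let a dot denote differentiation with respect to $b$. Put $U=V/b=(1+b)q\ge1$ and $y=b\mu$. Then $1/E=1/U+y$, so that $1/(1+y)\le E\le U$. Differentiating \eqref{eq:rhoT}, we get
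\begin{equation}\label{eq:rhodot}
-R^2\dot\rho^*=-\dot q\,R(R+1)-q-R\,\frac{E^2}{U^2}\,\dot U+E^2\Bigl(R\dot y-y-\frac1U\Bigr).
\end{equation}
By Lemma \ref{lm:L},
\[
-\frac{\dot q}{q^2}=\frac{2L'}{(1-L)^2(1+L+\tau L')}\ge\frac23,\qquad
\dot U=q+(1+b)\dot q\le q\bigl(1-\tfrac23U\bigr)\le\frac q3.
\]
Next, let $\omega=(1+b)/(R+1)<1$, and note that $2k\mu=1+\omega$. Since $\dot\mu\ge\mu/k$ and $b/k\ge y$,
\[
R\dot y-y-\frac1U\ge2k\mu+\Bigl(2+\frac bk\Bigr)y-1\ge\omega+2y+y^2>\omega(1+y)^2.
\]
So the last term in \eqref{eq:rhodot} exceeds $\omega$. Using $q(R+1)\ge U\ge1$, we arrive at
\begin{align*}
-R^2\dot\rho^*&>\tfrac23q^2R(R+1)-q-\tfrac13qR+\omega\\
&\ge\tfrac13q^2R(R+1)+\omega-q\ \ge\ q\Bigl(2\sqrt{R(1+b)/3}-1\Bigr).
\end{align*}
Finally, $R(1+b)$ is concave in $b\in[0,n]$, so it is at least $\min\{2n,\,n(n+1)\}\ge\frac34$.
\end{proof}

\subsection{The case \texorpdfstring{$m<\frac32$}{m < 3/2}}

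For small $n$ we remove the contribution of the two lowest counts. Put $e_i=i\delta_s-B_i$, so that $e_0=e_1=0$ and $e_i/i$ increases strictly for $i\ge1$. Then
\begin{equation}\label{eq:Psie}
\frac{\Psi}{e_2}=F-\EE\Bigl(\frac{e_I}{e_2}\Bigr),\qquad F:=\frac{n\delta_s-B^*}{e_2}.
\end{equation}

\begin{lemma}\label{lm:ei}
For each $i\ge3$, the ratio $e_i/e_2$ is non-decreasing in $z$.
\end{lemma}

\begin{proof}
Fix $z_0$ and let $p=e_2(z_0)/(2e_i(z_0))\le1/i$. Compare two laws with mean $1$. The first has masses $(i-1)p$, $1-ip$ and $p$ at $0$, $1$ and $i$. The second has masses $\frac12$ at $0$ and $2$.

The index $\rho$ of the first law is non-decreasing by Proposition \ref{pr:rho}, while that of the second is identically $1$. The difference of their functions $B$ is $G=\frac12e_2-pe_i$, and it satisfies \eqref{eq:Psirho} with $\rho^*\equiv1$. Since $G(z_0)=0$, Lemma \ref{lm:cross}(a) forces $\rho(z_0)\le1$. Hence $DG(z_0)\le0$, that is, $D\log e_2\le D\log e_i$ at $z_0$.
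\end{proof}

\begin{lemma}\label{lm:small}
If $n\le\frac12$ then $DF<0$.
\end{lemma}

\begin{proof}
Let $P=\alpha^2+3\alpha+3$. The recurrence in \eqref{eq:ur} gives $2\delta_{1/2}=\alpha/(\alpha+1)$ and $2e_2=\alpha(\alpha+3)/\bigl((\alpha+1)P\bigr)$. Therefore
\begin{equation}\label{eq:F}
F=\frac{(\alpha k-b)\,P}{\alpha(\alpha+3)},\qquad \alpha k-b=\tau(R+1)-b=\tau(R-L)>0,
\end{equation}
and
\begin{equation}\label{eq:DF}
\frac{\rmd\log F}{\rmd\log\alpha}=\frac WV\Bigl(1-\frac{V+\tau L'}{R-L}\Bigr)-\frac{3(2\alpha+3)}{(\alpha+3)P}.
\end{equation}
Since $m/(R+1)^2\ge(1+n)/(1+2n)^2\ge\frac38$, formulas \eqref{eq:alpha} and \eqref{eq:W} give
\[
\frac VW\ge1+\tau\mu=1+\frac{m\alpha}{(R+1)^2}\ge1+\frac{3\alpha}8.
\]
By Lemma \ref{lm:L}, $L\le b/3\le\frac16$ and $3(1+\tau)L'\ge(1+3L)(1-3L^2)\ge1+L$. Hence
\[
V+\tau L'=b+\tau(1+\tau)L'\ge\tfrac43b.
\]
Also $b/k\ge\alpha/(R+1)\ge\alpha/2$, so $b/R\ge\alpha/(\alpha+4)$. Thus the bracket in \eqref{eq:DF} is at most $(12-\alpha)/(3\alpha+12)$. It remains to check that
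\[
\frac{8(12-\alpha)}{3(\alpha+4)(3\alpha+8)}<\frac{3(2\alpha+3)}{(\alpha+3)P}.
\]
After clearing denominators, this becomes $8\alpha^3+6\alpha^2-39\alpha+36>0$. The latter holds because $8\alpha^3+16\ge24\alpha$ and $6\alpha^2+20>15\alpha$.
\end{proof}

\subsection{Location of the maximum}

\begin{proof}[Proof of Theorem \ref{th:2}]
Put $T_0=m/(2m-1)-p_1$ and $T_\infty=m(\lambda-n)-\sigma^2$. As $\alpha\to0$, we have $B\sim\frac12(1-p_1)\alpha$, \,$b\sim n\alpha/(2n+1)$ and $e_2\sim\frac12\alpha$. Hence $\Psi/e_2\to T_0$.

Let $n<\frac12$. By Lemmas \ref{lm:ei} and \ref{lm:small}, the function \eqref{eq:Psie} is strictly decreasing. As $\alpha\to\infty$, we have $F\to\frac12\lambda m-n$ by \eqref{eq:F}, and $e_i/e_2\to\frac12i(i-1)$ by \eqref{eq:large}. So $\Psi/e_2$ decreases from $T_0$ to $\frac12T_\infty$, and all claims follow.

Let $n\ge\frac12$. By Proposition \ref{pr:rho} and Lemma \ref{lm:large}, the function $S=\rho-\rho^*$ satisfies $DS>0$. Unimodality follows from \eqref{eq:Psirho} and Lemma \ref{lm:cross}(b). By \eqref{eq:rholim} and \eqref{eq:rhoT},
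\[
S(0+)=\frac{p_1}{1-p_1}-\frac mn,\qquad S(\infty)=-\frac{T_\infty}{n^2}.
\]
Now apply Lemma \ref{lm:cross}(a). If $T_\infty\ge0$ then $S<0$ and $\Psi>0$ everywhere, while if $T_\infty<0$ then $\Psi<0$ for large $z$. If $T_0\le0$ then $S>0$ and $\Psi<0$ everywhere. If $T_0>0$ then $\Psi>0$ near zero, as shown above.
\end{proof}

\section{Multimodal likelihoods}\label{sec:7}

In this section we prove Theorem \ref{th:3}. For fixed $\nu$, it is enough to find a sample such that
\begin{equation}\label{eq:up}
\Psi(z_1)<0<\Psi(z_2)\qquad\text{for some }z_1<z_2.
\end{equation}
Indeed, $\ell^*$ then has a local maximum to the left of $z_1$ and another to the right of $z_2$. Property \eqref{eq:up} is preserved under small changes of $\nu$, of $(p_j)$ and of $m$. So we may use any law $(p_j)$ with finite mean, and then approximate it by an empirical law.

\subsection{Both kinds of samples with \texorpdfstring{$\nu>\frac12$}{nu > 1/2}}

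Fix $\varepsilon>0$. Take one source with the lowest possible count and $M-1$ sources with count $J=\lfloor\varepsilon^2M^2\rfloor$. Let $M\to\infty$, so that $m\sim J$. Given $w_0>0$, put $v=u_{\nu+1}(w_0)$ and $z=mv$.

For complete samples, $w\to w_0$ by \eqref{eq:profile}. For zero-truncated samples, $m$ in \eqref{eq:profile} is replaced by $m(1-f_0)$. By \eqref{eq:f}, $f_0$ is exponentially small in $\sqrt z$, locally uniformly in $w$, so again $w\to w_0$. In both cases $u^*\to u_\nu(w_0)$.

Next, $u_s(z)/M\to\varepsilon\sqrt v$ by \eqref{eq:large}. Also $u_{\nu+J}=z/(\nu+J-1+u_{\nu+J-1})\to v$, since $u_{\nu+J-1}\le z/(\nu+J-2)$ is bounded. Therefore
\[
\Psi(mv)\to\delta_\nu(w_0)-\varepsilon\sqrt{u_{\nu+1}(w_0)}.
\]
Choose $\varepsilon$ so that this limit is positive at $w_0=1$. As $w_0\to0$, formulas \eqref{eq:small} give $\delta_\nu<u_\nu=o(\sqrt{w_0}\,)$ and $u_{\nu+1}\sim w_0/\nu$. So the limit is negative for small $w_0$, and \eqref{eq:up} holds for large $M$.

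\subsection{Complete samples with \texorpdfstring{$\nu=\frac12$}{nu = 1/2}}

Take $p_0=p$ and $p_2=1-p$, and put $t_0=(1+2m)^{-1/2}=(5-4p)^{-1/2}$. By \eqref{eq:profile}, $w/z=(\sqrt w+\frac12)/(\sqrt w+\frac12+m)$. Since $u^*=\sqrt w$ and $u_{5/2}=\frac23z+O(z^2)$, we obtain
\[
\Psi=(t_0-p)\sqrt z+\bigl(t_0^2(1-t_0^2)-\tfrac23(1-p)\bigr)z+O(z^{3/2})\qquad(z\to0).
\]
At $p=(1+\sqrt{17})/8\approx0.640$ we have $4p^2=1+p$ and $t_0=p$. The coefficient of $z$ is then $(1-p)\bigl(\frac14(1+p)^2-\frac23\bigr)>0$, so $\Psi(z_2)>0$ for some $z_2$. For slightly larger $p$ this inequality persists, while $t_0<p$ makes $\Psi$ negative near zero. This proves \eqref{eq:up} for $\nu=\frac12$, and hence for all nearby $\nu$. Part (a) is established.

\subsection{Zero-truncated samples with \texorpdfstring{$-\frac12<\nu\le\frac12$}{-1/2 < nu <= 1/2}}

Here $s=\nu+1\in(\frac12,\frac32]$. Take a small $z$, and let $(\pi_i)$ be the model law of $I$ at $\theta=\frac12$. Along the profile through this point, $D\log\pi_i$ equals $-u_{s+i}$ plus an affine function of $i$. It is orthogonal to $1$ and $i$ in $L^2(\pi)$, because the total mass and the mean are constant. Hence $-D\log\pi_i$ is an orthogonal projection of $u_{s+i}$. Differentiating $u^*=\sum_i\pi_iu_{s+i}$, we get
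\begin{equation}\label{eq:fisher}
Du^*=\sum_i\pi_id_{s+i}-\sum_i\pi_i(D\log\pi_i)^2\ge\sum_i\pi_id_{s+i}-u_s^2.
\end{equation}

Let $\Delta_l=u_{s+l}-2u_{s+l+1}+u_{s+l+2}>0$, and define a signed measure on $\{0,1,2,3\}$ by
\[
(\chi_i)=(0,1,-2,1)-\frac{\Delta_1}{\Delta_0}\,(1,-2,1,0).
\]
It annihilates $1$, $i$ and $u_{s+i}(z)$. As $z\to0$, formulas \eqref{eq:small} show that $\Delta_1\asymp z$, that $z=O(u_s)$, and that $\Delta_1/\Delta_0$ is bounded. The identity $d_t=u_t(1-\delta_{t-1})$ gives
\[
D\Delta_1=\Delta_1+O(u_s^2),\qquad D\Delta_0=\Delta_0-u_s\delta_\nu+O(u_s^2).
\]
Since $\Delta_0\le u_s$, it follows that
\[
\sum_i\chi_id_{s+i}=D\Delta_1-\frac{\Delta_1}{\Delta_0}\,D\Delta_0\ge\Delta_1\delta_\nu+O(u_s^2).
\]
By \eqref{eq:small}, the ratio $z\delta_\nu/u_s^2$ is of order $z^{-1-2\nu}$ if $\nu<0$, of order $z^{-1}|\log z|^{-3}$ if $\nu=0$, and of order $z^{\nu-1}$ if $\nu>0$. It tends to infinity in each case; this is where the condition $\nu>-\frac12$ enters.

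The probabilities $\pi_0,\dots,\pi_3$ have positive limits as $z\to0$. So for some fixed $\varepsilon>0$ and all small $z$, the sequence $\pi-\varepsilon\chi$ is a probability law with the same mean as $\pi$. For this law $\Psi(z)=0$, and by \eqref{eq:fisher}
\[
D\Psi(z)\ge\varepsilon\sum_i\chi_id_{s+i}-u_s^2>0
\]
when $z$ is small enough. This gives \eqref{eq:up} and completes the proof of part (b).

\subsection{The three-parameter family}

Let $\varepsilon>0$ and $J=\lfloor2\varepsilon^2K^2\rfloor$. Take one source with the lowest possible count, $K$ sources with count $J$, and $K$ sources with count $4J$. Parameterize the GIGP family as the Poisson mixture with rate $2JY$, where $Y$ has density
\[
\psi(y)\propto y^{\nu-1}\rme^{-ay-b/y}.
\]
Then $z=(2J+a)b$ and $w=ab$.

Let $K\to\infty$. The number $2Jf_j$ is the mean of $\psi(\Gamma_{j+1}/2J)$, where $\Gamma_{j+1}$ is a gamma variable with shape $j+1$. Hence $2Jf_J\to\psi(\frac12)$ and $2Jf_{4J}\to\psi(2)$. By \eqref{eq:f}, both $\log f_0$ and $\log f_1$ equal $-2\sqrt z+O(\log J)$. Thus, for either kind of sample,
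\begin{equation}\label{eq:Lambda}
\ell+\log(2J)\to\Lambda(\nu,a,b)-2\varepsilon\sqrt b,\qquad \Lambda:=\tfrac12\log\bigl(\psi(\tfrac12)\,\psi(2)\bigr).
\end{equation}
The convergence is uniform on compact subsets of $\{a>0,\,b>0\}$ and of $\{a>0,\,b\ge0,\,\nu>1\}$.

The function $\Lambda$ is the log-likelihood of an exponential family, so it is strictly concave. Its maximum is at $(0,a_0,a_0)$, where $K_1(2a_0)/K_0(2a_0)=\frac54$. Fix a small closed ball around this point. If $\varepsilon$ is small, the limit in \eqref{eq:Lambda} is larger at the centre than anywhere on the boundary.

On the face $b=0$, the function $\Lambda$ is a gamma log-likelihood. Its maximizer $(\nu_1,a_1)$ satisfies $\log\nu_1-\Gamma'(\nu_1)/\Gamma(\nu_1)=\log\frac54$. The left-hand side exceeds $1/(2\nu_1)$, so $\nu_1>2$. Hence the mean of $1/Y$, and with it $\partial\Lambda/\partial b$, is bounded near $(\nu_1,a_1,0)$. Because of the term $-2\varepsilon\sqrt b$, this point is a strict local maximum of the limit.

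For large $K$, the function $\ell$ therefore has a local maximum near each of the two points. The proof of Theorem \ref{th:3} is complete.\qed

\section{A real data example}\label{sec:8}

Lotka's counts of papers per author in \emph{Chemical Abstracts} \cite{Lotka} form a zero-truncated sample with $M=6\,891$, $M_1=3\,991$ and $m\approx3.33$. They are fitted in \cite{Sichel1985,BNV} with $\nu=-\frac12$ and $\alpha=0$.

The largest count, $346$, already forces $\sigma^2>17>m>m(1+\lambda-m)$. Moreover,
\[
p_1\approx0.579<0.588\approx\frac m{2m-1}.
\]
By Theorem \ref{th:2}, the likelihood with $\nu=-\frac12$ has exactly one stationary point, and this point is the global maximum. So $\alpha=0$ is not the maximum likelihood value, although the data are close to the threshold. This does not say that the departure from $\alpha=0$ is statistically significant.

\section{Conclusion}\label{sec:9}

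We have proved the analogue of Anscombe's conjecture for complete GIGP samples with fixed $\nu\in[-1,\frac14]$, and for zero-truncated samples with $\nu=-\frac12$. In these cases the sample mean, the sample variance and the lowest frequency decide whether the best fit lies on the boundary. If it does not, it can be computed by bisection on the sign of the score, and profile likelihood confidence sets for $\alpha$ are intervals.

No such guarantee exists for complete samples with $\nu\ge\frac12$, for zero-truncated samples with $\nu>-\frac12$, or when $\nu$ is estimated. There, a local maximum found numerically need not be the global one. The two remaining ranges in Remark \ref{rm:gaps} call for sharper estimates of the model coefficient, since Proposition \ref{pr:rho} already applies to both.

\appendix
\section{Asymptotic formulas for the Bessel ratios}\label{sec:A}

The formulas below follow from standard expansions of $K_s$ with fixed order. As $\alpha=2\sqrt z\to\infty$, we have $K_s(\alpha)\sim\sqrt{\pi/(2\alpha)}\,\rme^{-\alpha}$ and \cite[10.40.2, 10.40.4]{NIST}
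\begin{equation}\label{eq:large}
h_s=-\frac{\alpha K_s'(\alpha)}{K_s(\alpha)}=\alpha+\frac12+\frac{4s^2-1}{8\alpha}+O(\alpha^{-2}).
\end{equation}
Consequently, $u_s=\frac12(h_s-s)\sim\sqrt z$, \,$d_s\sim\frac12\sqrt z$ and $\delta_s=\frac12+O(\alpha^{-1})$.

As $z\to0$, we have $H_s(z)\to\Gamma(s)$ for $s>0$, and $H_0(z)\sim\log(1/z)$ \cite[10.30.2, 10.30.3]{NIST}. Since $H_{-s}(z)=z^{-s}H_s(z)$, it follows that
\begin{equation}\label{eq:small}
u_s\sim\begin{cases}
-s&(s<0),\\
1/\log(1/z)&(s=0),\\
z^s\,\Gamma(1-s)/\Gamma(s)&(0<s<1),\\
z\log(1/z)&(s=1),\\
z/(s-1)&(s>1).
\end{cases}
\end{equation}

\end{document}
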